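# Reward-Free RL under Realizability: Optimal Values Are Easy, Optimal Policies Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the reward is known, realizability and low Bellman Eluder (BE) dimension suffice for sample-efficient reinforcement learning (RL). Chen et al. (2022) asked whether realizability-type assumptions still suffice when the reward is chosen from a class $\mathcal R$ after exploration ends, and conjectured that they do not. We settle this question.

If only optimal values are realizable, the conjecture is true. Finding $\epsilon$-optimal policies takes $\Omega(H|\mathcal R|/\epsilon)$ episodes, which can be exponential in the horizon $H$, even with two actions, two latent states per step and Bellman rank two. The obstruction concerns policies only. We introduce a joint BE dimension $d$ and an algorithm, DUEL, that estimates the optimal value of every reward from $O(H^4d(dH+\log\mathcal N)/\epsilon^2)$ episodes, where $\mathcal N$ is a covering number. It needs no completeness assumption. The same method matches our lower bound up to a logarithmic factor, and shows that the conjecture is false if policy values are realizable.

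## 1 Introduction

An RL agent often has to serve many objectives in one environment. Reward-free RL (Jin et al., 2020) models this situation. The agent first explores. It is then given a reward from a known class $\mathcal R$ and must return a near-optimal policy without further interaction. Since each reward could be solved separately, the aim is a cost that grows with $\log|\mathcal R|$ rather than $|\mathcal R|$.

For a single reward, little is required of the function class. Jin, Liu and Miryoosefi (2021) showed that the OLIVE algorithm of Jiang et al. (2017) needs only *realizability* of $Q^\star$ and low BE dimension. Their key idea is to count distributions. A hypothesis that fits all earlier roll-in distributions and fails on a new one certifies that the new distribution is independent of the old ones. The BE dimension limits how often this can happen.

Chen et al. (2022) brought this framework to reward-free RL, at the price of a strong *completeness* assumption. They showed that their own algorithm can fail without it, and closed with the following question.

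> **Are realizability-type assumptions sufficient for statistically efficient reward-free RL?**

They conjectured that the answer is no. We show that it depends on what is realizable and on what must be learned. Our contributions are as follows.

- **Optimal policies are hard.** Under the realizability assumption of Chen et al., every algorithm needs $\Omega(H|\mathcal R|/\epsilon)$ episodes (Theorem 5). This holds although their BE dimensions are logarithmic and the class is Bellman complete for each reward. It proves their conjecture for that assumption.
- **Optimal values are easy.** Under the same assumption and low joint BE dimension, DUEL estimates all optimal values at a cost logarithmic in $|\mathcal R|$ (Theorem 8). Values and policies are therefore exponentially separated, both in linear $Q^\star/V^\star$ models and in low-rank MDPs.
- **There are two ways to obtain policies.** An additional $\tilde O(H|\mathcal R|/\epsilon)$ episodes suffice, up to the log-cardinality of the class (Theorem 11). No such term is needed if the values of the candidate policies are realizable (Corollary 12). So one realizability-type assumption does suffice for reward-free RL.

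All of our guarantees are statistical. Like OLIVE, the algorithms are not computationally efficient in general.

### 1.1 Related works

**Reward-free RL with function approximation.** Polynomial bounds are known for linear MDPs (Wang et al., 2020; Wagenmaker et al., 2022), low-rank MDPs with a realizable feature class (Modi et al., 2021), and realizable model classes (Chen, Mei and Bai, 2022). The results we know for general value classes all assume closure under Bellman backups (Kong et al., 2021; Chen et al., 2022; Xie et al., 2023; Zhang et al., 2024).

**Lower bounds.** Wang et al. (2020) prove an exponential reward-free lower bound for linear $Q^\star$. Their result does not bound any BE dimension, and it predates the conjecture. Our construction shares with theirs a hidden location to which the planning reward points. It also uses a combination lock with uninformative observations, a standard device (Krishnamurthy et al., 2016; Sekhari et al., 2021). The additional ingredient is elementary: the hidden state has the same optimal value as an ordinary state. Consequently, no optimal value function has to describe the lock.

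**Estimating many values.** Dann et al. (2023) study the evaluation of many policies in tabular MDPs. Lazzati et al. (2024) reduce a form of inverse RL to estimating optimal values for all rewards, and treat tabular and linear MDPs.

**Origins of the techniques.** The distributional Eluder dimension and its counting argument are due to Jin et al. (2021), building on Russo and Van Roy (2013). Constraints on sums of squared batch averages appear in Du et al. (2021), and Liu et al. (2025) sharpen related estimators. Exploring where hypotheses disagree goes back to active learning (Cohn et al., 1994), and Henaff (2019) applies it to transition models. We apply it to value functions, using one Eluder sequence across all rewards.

## 2 Preliminaries

We consider an episodic MDP with horizon $H$, a state space for each step, a finite action set $\mathcal A$, unknown transitions $P_h$ and a fixed initial state $s_1$. A reward is a sequence $R$ of functions $R_h(s,a)\in[0,1]$. This is the normalization of Chen et al. (2022), so values lie in $[0,H]$.

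We write $Q^\pi_R,V^\pi_R$ for the value functions of a policy $\pi$, and $v^\pi_R=V^\pi_{R,1}(s_1)$. A star denotes optimal values. For a sequence $f=(f_1,\dots,f_H)$ with $f_{H+1}=0$, let
$$(\mathcal T^R_hf_{h+1})(s,a)=R_h(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\max_{a'}f_{h+1}(s',a').$$
The operator with zero reward is $\mathcal T^0_h$. Greedy policies $\pi_f$ break ties by a fixed order on $\mathcal A$.

The learner knows $\mathcal R$ and collects episodes adaptively. It then receives some $R\in\mathcal R$. To *learn policies*, it must return $\pi$ with $v^\pi_R\ge v^\star_R-\epsilon$. To *learn values*, it must estimate $v^\star_R$ within $\epsilon$.

### 2.1 Function approximation

Chen et al. (2022) give the learner a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, with $0\in\mathcal F_h$ and $|f_h|\le H-h$. They make two assumptions.

**Assumption 1 (Realizability).** $Q^\star_{R,h}\in\mathcal F_h+R_h$ for all $R\in\mathcal R$ and all $h$.

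**Assumption 2 (Completeness).** For all $R\in\mathcal R$ and all $h$:

- (a) $\mathcal T^0_h\mathcal F_{h+1}\subseteq\mathcal F_h$ and $\mathcal T^0_h(\mathcal F_{h+1}+R_{h+1})\subseteq\mathcal F_h$;
- (b) $\mathcal T^0_h(\mathcal F_{h+1}-\mathcal F_{h+1})\subseteq\mathcal F_h-\mathcal F_h$.

Part (a) implies that each class $\mathcal F+R$ is Bellman complete in the usual sense.

### 2.2 Distributional Eluder dimension

**Definition 3 (Jin et al., 2021).** Let $\Phi$ be a function class and $\mathcal D$ a family of distributions on its domain. A sequence $\mu_1,\dots,\mu_m\in\mathcal D$ is *$\alpha$-independent* if for every $k$ some $\phi\in\Phi$ satisfies
$$\sum_{i<k}(\mathbb E_{\mu_i}\phi)^2\le\alpha^2\quad\text{and}\quad|\mathbb E_{\mu_k}\phi|>\alpha.$$
The dimension $\dim_{\rm DE}(\Phi,\mathcal D,\omega)$ is the greatest length of such a sequence over all $\alpha\ge\omega$.

The *Q-type* BE dimension applies this definition to the residuals $f_h-\mathcal T_hf_{h+1}$ and maximizes over $h$. The *V-type* dimension instead uses the functions $s\mapsto(f_h-\mathcal T_hf_{h+1})(s,\pi_{f,h}(s))$. Under Assumptions 1 and 2, Chen et al. learn policies at a cost polynomial in the BE dimension of $\mathcal F-\mathcal F$ under zero reward, and in the log covering numbers of $\mathcal F$ and $\mathcal R$.

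We will use the following form of Proposition 11 of Jin et al. (2021).

**Lemma 4.** If the matrix $(\mathbb E_\mu\phi)_{\mu\in\mathcal D,\phi\in\Phi}$ has rank at most $r$ and entries in $[-B,B]$, then $\dim_{\rm DE}(\Phi,\mathcal D,\omega)=O(r\log(2+rB/\omega))$.

## 3 Hardness of Learning Policies

**Theorem 5.** Let $n\ge2$, $H=2n+1$, $1\le M\le2^n$ and $\epsilon\in(0,1/2]$. There are a reward class $\mathcal R$ of size $M$, a class $\mathcal F$ with $|\mathcal F_h|\le H$, and a family of two-action MDPs, each with the following properties.

1. Assumptions 1 and 2(a) hold.
2. The MDP is a block MDP with at most two latent states per step, so its transitions have rank at most two. All $Q^\star_R$ and $V^\star_R$ are linear in known two-dimensional features.
3. At each step, one two-dimensional space contains the Q-type residuals of $\mathcal F-\mathcal F$ under zero reward and those of every $\mathcal F+R$ under $R$. The same holds for V-type residuals.

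For any algorithm that uses at most $HM/(36\epsilon)$ episodes, there are an MDP in the family and a reward in $\mathcal R$ for which its output is not $\epsilon$-optimal with probability at least $1/3$.

By Lemma 4, all the BE dimensions in question are $O(\log(2+H/\omega))$, for every family of distributions. Taking $M=2^n$ gives a lower bound of $2^{\Omega(H)}$, while $\log|\mathcal F|+\log|\mathcal R|=O(H\log H)$. Thus no algorithm attains the guarantee of Chen et al. once Assumption 2(b) is removed.

The proof is in Appendix C. One secret action sequence can lead to a hidden state $z$, and all others lead to an ordinary state $o$. Each of these states has one good action and one bad action, so their optimal values agree. The good action at $z$ is unknown. The planning reward pays the agent for following the secret sequence, which forces it to act at a state it has never seen.

## 4 Algorithm DUEL

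We now show that optimal values avoid this obstruction. It is convenient to treat optimization and policy evaluation together.

A *task* $\tau$ consists of a reward $R$ and nonempty sets $A_h(s)\subseteq\mathcal A$ of allowed actions. Its Bellman operator maximizes over allowed actions only. Let $Q^\tau$ solve the resulting Bellman equations at all state-action pairs, and let $v^\tau$ be the optimal value of the task. Allowing all actions gives $Q^\tau=Q^\star_R$. Allowing only the action of a deterministic policy $\pi$ gives $Q^\tau=Q^\pi_R$.

The learner has a set $\mathfrak T$ of tasks. For each task it has a class $\mathcal H_\tau$ of sequences $f$ with $|f_h|\le H$, which need not be a product class. We call the tasks *realizable* if $Q^\tau\in\mathcal H_\tau$ for every $\tau$. Assumption 1 is the case $\mathfrak T=\mathcal R$ and $\mathcal H_R=\mathcal F+R$.

Let $\mathcal H$ be the disjoint union of these classes, so that every hypothesis carries its task. For $f\in\mathcal H$, let $\pi_f$ be greedy among the allowed actions, and define
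$$V_{f,h}(s)=\max_{a\in A_h(s)}f_h(s,a),\qquad v_f=V_{f,1}(s_1),$$
$$\ell_{f,h}(s,a,s')=f_h(s,a)-R_h(s,a)-V_{f,h+1}(s'),\qquad \mathcal E(f,\pi,h)=\mathbb E_\pi\,\ell_{f,h}(s_h,a_h,s_{h+1}).$$
The residual of $f$ is $\phi_{f,h}(s,a)=\mathbb E[\ell_{f,h}\mid s,a]$. It vanishes identically when $f=Q^\tau$.

**Definition 6 (Joint BE dimension).** Let $\mathcal D_h$ be the set of laws of $(s_h,a_h)$ under the policies $\pi_f$, $f\in\mathcal H$. Then
$$\dim_{\rm J}(\mathcal H,\omega)=\max_h\dim_{\rm DE}\big(\{\phi_{f,h}:f\in\mathcal H\},\mathcal D_h,\omega\big).$$

For one reward, this is the Q-type BE dimension with respect to roll-in distributions. Appendix B gives examples. Proposition 14 shows that a separate bound for each reward would not be enough.

Let $\mathcal N(\rho)$ be the largest, over $h$, of the sup-norm $\rho$-covering numbers of $\{\ell_{f,h}:f\in\mathcal H\}$. It is at most $|\mathcal H|$. When $\mathcal H_R=\mathcal F+R$, it is at most the product of the $\rho/3$-covering numbers of $\mathcal F$ and $\mathcal R$.

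> **Algorithm 1: DUEL (Disagreement Until ELimination)**
>
> 1. Set $L_h(f)=0$ for all $f$ and $h$. At all times, let $\mathcal B=\{f\in\mathcal H:\max_hL_h(f)\le\beta\}$.
> 2. While some $f,g\in\mathcal B$ of the same task have $v_f-v_g>\epsilon$, call TEST$(\pi_f)$.
> 3. For each task $\tau$, output $\hat v^\tau=v_f$ for any $f\in\mathcal B\cap\mathcal H_\tau$.
>
> **TEST$(\pi)$.** Run $\pi$ for $n_{\rm test}$ episodes. For every $f\in\mathcal H$ and every $h$, compute the average of $\ell_{f,h}$ over this batch and add its square to $L_h(f)$.

Since rewards are known functions, each batch tests the hypotheses of all tasks at once.

**Definition 7 (Parameters).** Given $\epsilon,\delta\in(0,1)$ and an integer $d\ge\max\{1,\dim_{\rm J}(\mathcal H,\epsilon/(4H))\}$, set
$$K=8dH+1,\qquad\beta=\frac{\epsilon^2}{16H},\qquad\rho=\frac{\epsilon}{48H\sqrt d},\qquad n_{\rm test}=\Big\lceil\frac{144H^2(K+\iota)}{\beta}\Big\rceil,$$
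where $\iota$ is any upper bound on $\log(H\mathcal N(\rho)/\delta)$.

### 4.1 Theoretical guarantees

**Theorem 8 (All optimal values).** Suppose the tasks are realizable. With probability at least $1-\delta$, DUEL stops after at most $8dH$ calls to TEST, and $|\hat v^\tau-v^\tau|\le\epsilon$ for all tasks simultaneously. The number of episodes is
$$O\Big(\frac{H^4d\,(dH+\iota)}{\epsilon^2}\Big).$$

The number of rewards enters only through the logarithm $\iota$. A factor $H^2$ comes from our normalization of rewards. After removing it, the bound is $O(H^2d\,\iota/\epsilon^2)$ whenever $\iota\ge dH$. This is the form of the bound that Jin et al. (2021) obtain for GOLF with one reward and completeness.

Theorem 8 also applies to inverse RL. For finite $\mathcal R$, Hoeffding's inequality shows that $O(H^2\log(2|\mathcal R|/\delta)/\epsilon^2)$ demonstrations determine an expert's value under every reward to within $\epsilon$. Subtracting these from the estimates of DUEL gives the expert's suboptimality under every reward to within $2\epsilon$. This is the reward compatibility studied by Lazzati et al. (2024).

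### 4.2 Key ideas in proving Theorem 8

OLIVE runs an optimistic policy, and each trial either eliminates a hypothesis or solves the problem. With many rewards, a successful trial solves only one of them and may eliminate nothing. DUEL therefore runs a policy only when some hypothesis is certain to have a large residual along it.

**Step 1: Disagreement forces a residual.** Let
$$\Delta(g,\pi)=\mathbb E_\pi\sum_h\big[V_{g,h}(s_h)-g_h(s_h,a_h)\big]$$
be the suboptimality of $\pi$ according to $g$. It is nonnegative when $\pi$ uses actions allowed in the task of $g$.

**Lemma 9.** For $f,g$ of the same task,
$$v_f-v_g+\Delta(g,\pi_f)=\sum_{h=1}^H\big[\mathcal E(f,\pi_f,h)-\mathcal E(g,\pi_f,h)\big].\tag{1}$$

We call $(f,g)$ a *dispute* if the left side of (1) is at least $\epsilon$. The term $\Delta$ depends on the unknown transitions. However, $v_f-v_g>\epsilon$ already implies a dispute, and this inequality can be checked for every task without sampling.

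**Step 2: There are few disputes.** Surviving hypotheses have small residuals on all earlier batches, including batches collected for other tasks. The joint dimension then bounds the total number of disputes.

**Proposition 10.** Suppose the tasks are realizable, and consider any procedure that calls TEST adaptively. With probability at least $1-\delta$, both of the following hold.

- (a) Every $Q^\tau$ remains in $\mathcal B$ throughout the first $K$ calls.
- (b) If $K$ calls occur, they cannot all have the form TEST$(\pi_f)$ for a dispute $(f,g)$ with $f,g$ in the current set $\mathcal B$.

**Step 3: Agreement gives accuracy.** Every call made by DUEL is for a dispute, so it stops after fewer than $K$ calls. At that point, the survivors of each task agree to within $\epsilon$, and one of them is $Q^\tau$. This proves Theorem 8. Lemma 9 and Proposition 10 are proved in Appendix D.

## 5 Algorithm PROBE

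Two survivors may agree on the optimal value and still recommend different actions. This is a dispute through the term $\Delta$ in (1), and detecting it requires samples. Because $\Delta$ is the mean of a nonnegative observable quantity, the number of samples scales as $1/\epsilon$ rather than $1/\epsilon^2$.

In this section $\mathcal H$ is finite. For a trajectory and a hypothesis $g$, define
$$X_g=\min\Big\{H,\ \sum_h\big[V_{g,h}(s_h)-g_h(s_h,a_h)\big]\Big\}.$$

> **Algorithm 2: PROBE**
>
> Initialize $\mathcal B$ as in DUEL, and set $n_{\rm probe}=\lceil(3H/\epsilon)\log((|\mathfrak T|+K)|\mathcal H|/\delta)\rceil$. For each task $\tau$ in turn:
>
> 1. Choose $f\in\mathcal B\cap\mathcal H_\tau$ with the largest $v_f$.
> 2. Run $\pi_f$ for $n_{\rm probe}$ episodes, and let $\hat X_g$ be the average of $X_g$.
> 3. If $\hat X_g>2\epsilon$ for some $g\in\mathcal B\cap\mathcal H_\tau$, call TEST$(\pi_f)$ and return to line 1. Otherwise store $\pi_f$ as the policy for $\tau$.

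### 5.1 Theoretical guarantees

**Theorem 11 (All optimal policies).** Suppose the tasks are realizable, and take $\iota=\log(2dH|\mathcal H|/\delta)$. With probability at least $1-2\delta$, PROBE stores an $8\epsilon$-optimal policy for every task, using
$$O\Big(\frac{H^4d\,(dH+\iota)}{\epsilon^2}+\frac{H|\mathfrak T|\,\iota}{\epsilon}\Big)$$
episodes.

In the family of Theorem 5, each $Q^\star_R$ is one of two known functions. Using these as hypotheses gives $|\mathcal H|=2M$ and $d=1$. Hence, for $M\ge H^4/\epsilon$, the cost of learning policies in that family is $HM/\epsilon$ up to a factor $O(\log(HM))$.

The second term disappears under a stronger realizability assumption.

**Corollary 12 (Policy values suffice).** Let $\Pi$ be a class of deterministic policies that contains an optimal policy for every $R\in\mathcal R$. Suppose $Q^\pi_R\in\mathcal F+R$ for all $\pi\in\Pi$ and $R\in\mathcal R$, and that all three classes are finite. Let $d$ bound the joint BE dimension of the evaluation tasks $(R,\pi)$, as in Definition 7. Then
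$$O\Big(\frac{H^4d}{\epsilon^2}\Big(dH+\log\frac{H|\mathcal F||\Pi||\mathcal R|}{\delta}\Big)\Big)$$
episodes suffice to return a $2\epsilon$-optimal policy for every reward, with probability at least $1-\delta$.

*Proof.* Theorem 8 estimates every $v^\pi_R$ to within $\epsilon$. Given $R$, return the policy with the largest estimate. ∎

Under Assumption 1, one can take $\Pi$ to be the greedy policies of the classes $\mathcal F+R$, so that $|\Pi|\le|\mathcal F||\mathcal R|$. The corollary does not require the Bellman backup of any incorrect hypothesis to be representable.

## 6 Conclusion

With low joint BE dimension, realizability of optimal values is enough to learn all optimal values. It is not enough to learn all optimal policies efficiently, as Chen et al. conjectured. Realizability of policy values is enough. We have not determined whether the term of order $1/\epsilon^2$ in our bounds is optimal in $d$ and $H$.

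## References

- F. Chen, S. Mei, Y. Bai (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.
- J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, A. Agarwal (2022). On the statistical efficiency of reward-free exploration in non-linear RL. NeurIPS. arXiv:2206.10770.
- D. Cohn, L. Atlas, R. Ladner (1994). Improving generalization with active learning. *Machine Learning*.
- C. Dann, M. Ghavamzadeh, T. Marinov (2023). Multiple-policy high-confidence policy evaluation. AISTATS.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. ICML.
- M. Henaff (2019). Explicit explore-exploit algorithms in continuous state spaces. NeurIPS.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
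- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu (2020). Reward-free exploration for reinforcement learning. ICML.
- C. Jin, Q. Liu, S. Miryoosefi (2021). Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815.
- D. Kong, R. Salakhutdinov, R. Wang, L. Yang (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203.
- A. Krishnamurthy, A. Agarwal, J. Langford (2016). PAC reinforcement learning with rich observations. NeurIPS.
- F. Lazzati, M. Mutti, A. Metelli (2024). How does inverse RL scale to large state spaces? A provably efficient approach. NeurIPS.
- H. Liu, C.-Y. Wei, J. Zimmert (2025). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal (2021). Model-free representation learning and exploration in low-rank MDPs. arXiv:2102.07035.
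- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. arXiv:2201.11206.
- R. Wang, S. Du, L. Yang, R. Salakhutdinov (2020). On reward-free reinforcement learning with linear function approximation. arXiv:2006.11274.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- J. Zhang, W. Zhang, D. Zhou, Q. Gu (2024). Uncertainty-aware reward-free exploration with general function approximation. arXiv:2406.16255.

## A V-type Dimension and Algorithms

Identity (1) evaluates the residual of $g$ at the actions of $f$. A V-type version must therefore use pairs of hypotheses. For $f,g$ of the same task, let
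$$\phi_{f,g,h}(s)=\phi_{g,h}(s,\pi_{f,h}(s)).$$
The *paired V-type dimension* is obtained from Definition 6 by using these functions and the laws of $s_h$.

We modify TEST$(\pi)$ as follows. For each $h$, collect $2|\mathcal A|n_{\rm test}$ episodes that follow $\pi$ before step $h$ and act uniformly at step $h$. For each pair $(f,g)$, average $\ell_{g,h}$ over the first $n_{\rm test}$ of these episodes with $a_h=\pi_{f,h}(s_h)$, and add the square to a score $L_h(f,g)$. Declare failure if there are too few such episodes. A hypothesis $g$ survives while all its scores $L_h(f,g)$ are at most $\beta$.

**Theorem 13.** Let $\mathcal H$ be finite, let $d\ge1$ bound the paired V-type dimension at scale $\epsilon/(4H)$, and take $\iota=2\log(2dH|\mathcal H|/\delta)$. With the modified test, Theorems 8 and 11 and Corollary 12 remain valid. The $1/\epsilon^2$ term is multiplied by $H|\mathcal A|$, and the failure probability increases by $\delta$.

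*Proof.* Imagine that each batch continues indefinitely. Given $s_h$, the event $a_h=\pi_{f,h}(s_h)$ has probability $1/|\mathcal A|$. The first $n_{\rm test}$ matching episodes therefore give independent samples of $\ell_{g,h}$ with mean $\mathbb E_\pi\phi_{f,g,h}(s_h)$. By Chernoff's inequality, they all occur within the actual batch except with probability $e^{-n_{\rm test}/4}$. The total probability of this exception is at most $KH|\mathcal H|e^{-n_{\rm test}/4}\le\delta$.

Lemma 17 below now applies to these averages, with a union bound over at most $|\mathcal H|^2$ pairs in place of the cover. We have $\phi_{f,Q^\tau,h}=0$, so the true hypotheses survive. The two terms on the right of (1) are $\mathbb E_{\pi_f}\phi_{f,f,h}$ and $\mathbb E_{\pi_f}\phi_{f,g,h}$. Hence the proof of Proposition 10(b) applies to these two sequences of functions. The three results use TEST only through that proposition. ∎

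Neither the pairing nor the joint treatment of rewards can be omitted.

**Proposition 14.** For $H=n+2$ there are realizable two-action problems with $\log|\mathcal H|=O(n)$ in which estimating all optimal values to within $1/5$, with probability $2/3$, takes $\Omega(2^n)$ episodes. This holds under either of the following conditions.

- (a) The ordinary V-type residuals of all tasks together have dimension at most one.
- (b) Each task separately has Q-type and V-type BE dimension at most one.

*Proof.* The first $n$ actions select a leaf $u\in\{0,1\}^n$ of a deterministic binary tree. At a leaf, action $1$ leads to $(u,+)$ or $(u,-)$ with equal probability. Action $0$ leads to $(u,+)$, except at one unknown leaf $\theta^\star$, where it leads to $(u,-)$. For each reward, the hypotheses are its optimal $Q$-functions in these $2^n$ environments. Their residuals vanish except at step $n+1$.

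For (a), the reward $R_\theta$ pays $\mathbf 1\{a_h=\theta_h\}$ at steps $h\le n$, and pays $1$ at every final state $(u,+)$. The optimal value is $n+1/2$ if $\theta=\theta^\star$ and $n+1$ otherwise. An incorrect hypothesis takes action $1$ at the leaf it suspects, and predicts the result correctly. Its V-type residual is therefore $\mathbf 1\{u=\theta^\star\}$. A class with only one nonzero function has dimension at most one.

For (b), the reward $R_\theta$ pays $1$ only at $(\theta,+)$. The optimal value is $1/2$ if $\theta=\theta^\star$ and $1$ otherwise. Each task has two hypotheses, one of which is correct, so it has only one nonzero residual of each type.

In both cases, accurate estimates identify $\theta^\star$. Until that leaf is visited, the interaction coincides with one in which no leaf is exceptional. For uniform $\theta^\star$, an algorithm using $T$ episodes thus succeeds with probability at most $(T+1)/2^n$. ∎

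## B Examples

The family in Theorem 5 belongs to both of the following models with $r=2$. In each model, values can be learned at polynomial cost and policies cannot.

**Proposition 15 (Linear $Q^\star/V^\star$).** Suppose that for every $R\in\mathcal R$, the functions $Q^\star_{R,h}$ and $V^\star_{R,h}$ are linear in known features $x_h(s,a)\in\mathbb R^r$ and $y_h(s)\in\mathbb R^r$, respectively. Then $\tilde O(H^5r^2/\epsilon^2)$ episodes suffice to learn all optimal values, whatever the size of $\mathcal R$.

*Proof.* Let $\mathcal H_R$ contain all $f$ such that $|f_h|\le H$, $f_h$ is linear in $x_h$, and $V_{f,h}$ is linear in $y_h$. Since $R_h=Q^\star_{R,h}-P_hV^\star_{R,h+1}$, every residual lies in the span of the coordinates of $x_h$ and $P_hy_{h+1}$. Lemma 4 gives $d=\tilde O(r)$.

Adding the coordinates of $y_{h+1}(s')$ gives a space of dimension at most $3r$ that contains every $\ell_{f,h}$. These functions are bounded by $3H$, so $\log\mathcal N(\rho)\le3r\log(1+6H/\rho)$. Apply Theorem 8. ∎

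**Proposition 16 (Low-rank MDPs).** Suppose each transition kernel has rank at most $r$. For any realizable tasks with finite $\mathcal H$, all task values can be learned from $\tilde O(|\mathcal A|H^5r(rH+\log|\mathcal H|)/\epsilon^2)$ episodes.

*Proof.* At each step, the state distributions of all policies span a space of dimension at most $r$. Apply Lemma 4 and Theorem 13. ∎

Applied to the tasks of Corollary 12, this gives reward-free RL in low-rank MDPs from realizable policy values, without a class that contains the true features.

## C Proofs for Sections 2 and 3

### C.1 Proof of Lemma 4

Among all choices of rows that form a basis of the row space, take one whose determinant is at least half the supremum in absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-2,2]$. Thus $\mathbb E_\mu\phi=\langle x(\mu),y(\phi)\rangle$ in $\mathbb R^r$, with $\|x\|\le2\sqrt r$ and $\|y\|\le B\sqrt r$.

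Take an $\alpha$-independent sequence with vectors $x_1,\dots,x_m$ and witnesses $y_1,\dots,y_m$. Put $\Sigma_k=\frac{\alpha^2}{rB^2}I+\sum_{i<k}x_ix_i^\top$. Then $y_k^\top\Sigma_ky_k\le2\alpha^2$, so Cauchy–Schwarz gives $x_k^\top\Sigma_k^{-1}x_k\ge1/2$. Therefore
$$(3/2)^m\le\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le\Big(1+\frac{4mrB^2}{\omega^2}\Big)^r,$$
which gives the claim. ∎

### C.2 Proof of Theorem 5

**Construction.** Let $T=\lfloor HM/(36\epsilon)\rfloor$, $p=3\epsilon/n$ and $L=6nT^2+1$. Fix $\Theta\subseteq\{0,1\}^n$ of size $M$. An MDP in the family is specified by a sequence $\theta^\star\in\Theta$, a bit $\sigma$, and bijections
$$b_h:\{\mathrm{on},\mathrm{off}\}\times[L]\to[2L],\qquad 2\le h\le n.$$
The actions are $0$ and $1$, and the initial state is on.

- At steps $2,\dots,n$, the state space is $[2L]$, and $b_h$ labels each state as on or off. The learner does not see the labels.
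- At a step $h<n$, action $\theta^\star_h$ in an on state leads to a uniformly random on state. Every other state-action pair leads to a uniformly random off state.
- At step $n$, action $\theta^\star_n$ in an on state leads to $z$ with probability $p$, and to $o$ otherwise. Every other pair leads to $o$.
- At step $n+1$, the pairs $(o,0)$ and $(z,\sigma)$ lead to the state $+$. The other two pairs lead to the state $-$. These two states are absorbing.

For $\theta\in\Theta$, the reward $R_\theta$ equals $\mathbf 1\{a=\theta_h\}$ at steps $h\le n$. It is zero at step $n+1$, and equals $\mathbf 1\{s=+\}$ at the last $n$ steps.

For $j\in\{0,1\}$, let $q^j$ be the indicator of $\{(o,0),(z,j)\}$. With $c$ ranging over integers, define
$$\mathcal F_h=\begin{cases}\{\text{constants }c:\ 0\le c\le2n-h\},&h\le n,\\ \{c\,q^j:\ 0\le c\le n,\ j\in\{0,1\}\},&h=n+1,\\ \{c\,\mathbf 1\{s=+\}:\ 0\le c\le H-h\},&h\ge n+2.\end{cases}$$

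**Properties 1–3.** For every reward, backward induction shows that $Q^\star_{R,h}-R_h$ equals $2n-h$, $nq^\sigma$ and $(H-h)\mathbf 1\{s=+\}$ in the three respective ranges. This proves Assumption 1 and gives $v^\star_R=2n$.

It also proves the linearity claim. At steps $h\le n$, the function $Q^\star_R$ depends only on the action. At step $n+1$ it lies in the span of $q^0$ and $q^1$. The function $V^\star_R$ is constant up to step $n+1$, and both functions are multiples of $\mathbf 1\{s=+\}$ afterwards. The block structure holds by construction.

For Assumption 2(a), backing up from a step $h+1\ne n+1$ either keeps the coefficient $c$ or, when the reward is added, raises it by one. The backup of $\mathbf 1\{s=+\}$ to step $n+1$ is $q^\sigma$. The backup of $cq^j$ to step $n$ is the constant $c$, because $\max_aq^j(s,a)=1$ at both $o$ and $z$. All resulting coefficients lie in the stated ranges.

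The Q-type residuals in property 3 lie in the following spans.

| Step | Spanning functions |
|---|---|
| $h<n$ | $1$ |
| $h=n$ | $1$ and $\mathbf 1\{s\text{ is on},\ a=\theta^\star_n\}$ |
| $h=n+1$ | $q^0$ and $q^1$ |
| $h\ge n+2$ | $\mathbf 1\{s=+\}$ |

For V-type residuals, the greedy action at step $n$ does not depend on the state, so $1$ and $\mathbf 1\{s\text{ is on}\}$ suffice there. Step $n+1$ has only two states. The other steps are unchanged.

**The learner rarely sees $z$.** Draw $\theta^\star$, $\sigma$ and the bijections uniformly and independently. Generate the state at step $h\in\{2,\dots,n\}$ of episode $t$ as $b_h(\text{label},I_{t,h})$, where the indices $I_{t,h}$ are independent and uniform on $[L]$.

Let $C$ be the event that no index repeats at any one step. It is independent of the MDP, and $\Pr(C^c)\le nT^2/(2L)\le1/12$.

Given $C$, each bijection is evaluated only at new arguments. Each state observed at these steps is then uniform among the states not yet seen at that step, whatever its label. So, until $z$ first appears, the interaction can be coupled to a reference run in which states are drawn in this way and step $n+1$ always shows $o$. The reference run is independent of $\theta^\star$.

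The state $z$ appears only if some episode of the reference run plays $\theta^\star$ and an independent coin of bias $p$ succeeds. Since $H\le3n$,
$$\Pr(z\text{ is seen})\le\frac{Tp}{M}+\frac1{12}\le\frac14+\frac1{12}=\frac13.$$

**Planning then fails.** Reveal the reward $R_{\theta^\star}$. Fix all randomness other than $\sigma$, and suppose $z$ was not seen. Then the output policy is the same for both values of $\sigma$. It may be randomized and may depend on the history.

Let $w$ be the probability that this policy plays $\theta^\star$ in the first $n$ steps. A deviation loses at least $1$ from the maximum return $2n$. Playing $\theta^\star$, reaching $z$ and taking the wrong action loses $n$. The suboptimalities for $\sigma=0$ and $\sigma=1$ therefore sum to at least
$$2(1-w)+wpn\ge3\epsilon.$$
One of them exceeds $\epsilon$. The average failure probability is thus at least $\frac12\cdot\frac23=\frac13$, and some fixed MDP and reward attain it. ∎

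## D Proofs for DUEL

### D.1 Proof of Lemma 9

Along any trajectory, the terms $V_{g,h}$ telescope:
$$\sum_h\ell_{g,h}(s_h,a_h,s_{h+1})=v_g-\sum_hR_h(s_h,a_h)-\sum_h\big[V_{g,h}(s_h)-g_h(s_h,a_h)\big].$$
Taking expectations gives
$$\sum_h\mathcal E(g,\pi,h)=v_g-v^\pi_R-\Delta(g,\pi).\tag{2}$$
Apply (2) to $f$ and to $g$ with $\pi=\pi_f$. Subtract, and use $\Delta(f,\pi_f)=0$. ∎

### D.2 Concentration and counting lemmas

Let $\pi^k$ be the policy in the $k$-th call to TEST. Let $\xi_k(f,h)$ be the batch average of $\ell_{f,h}$ minus $\mathcal E(f,\pi^k,h)$. Set it to zero if that call never occurs.

**Lemma 17.** With probability at least $1-\delta$, we have $\sum_{k\le K}\xi_k(f,h)^2\le\beta$ for all $f$ and $h$.

*Proof.* Fix $f$ and $h$. Since $|\ell_{f,h}|\le3H$, Hoeffding's lemma shows that, given the past, $\xi_k$ is centered and sub-Gaussian with variance proxy $\nu=9H^2/n_{\rm test}$. With $Z$ an independent standard Gaussian, and conditionally on the past,
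$$\mathbb E\,e^{\xi_k^2/(4\nu)}=\mathbb E\,e^{Z\xi_k/\sqrt{2\nu}}\le\mathbb E\,e^{Z^2/4}=\sqrt2.$$
Iterating this bound and applying Markov's inequality gives
$$\Pr\Big(\sum_{k\le K}\xi_k^2>4\nu(K+\iota)\Big)\le2^{K/2}e^{-K-\iota}\le e^{-\iota}.$$
Our choice of $n_{\rm test}$ ensures $4\nu(K+\iota)\le\beta/4$.

Take a union bound over $h$ and over a $\rho$-cover. For each element of the cover, the vector $(\xi_k)_{k\le K}$ then has Euclidean norm at most $\sqrt\beta/2$. Passing to an arbitrary hypothesis changes this norm by at most $2\rho\sqrt K$. This is at most $\sqrt\beta/2$ because $K\le9dH$. ∎

The next lemma is a truncated form of the counting bound of Jin et al. (2021, Proposition 43).

**Lemma 18.** Let $\dim_{\rm DE}(\Phi,\mathcal D,\omega)\le d$. Suppose $\phi_k\in\Phi$ and $\mu_k\in\mathcal D$ satisfy $\sum_{i<k}(\mathbb E_{\mu_i}\phi_k)^2\le b$ for all $k\le K$. Then, for every $c\ge\omega$,
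$$\sum_{k\le K}\min\{|\mathbb E_{\mu_k}\phi_k|,c\}\le K\omega+dc+\frac{db}{\omega}.$$

*Proof.* Fix $\alpha\ge\omega$ and create $\lfloor b/\alpha^2\rfloor+1$ empty lists. Process in order the indices $k$ with $|\mathbb E_{\mu_k}\phi_k|>\alpha$. Append $k$ to a list $J$ for which $\sum_{i\in J}(\mathbb E_{\mu_i}\phi_k)^2\le\alpha^2$. Such a list exists, since otherwise the sum over all lists would exceed $b$.

Each list is $\alpha$-independent and so has length at most $d$. Hence at most $d(1+b/\alpha^2)$ indices have $|\mathbb E_{\mu_k}\phi_k|>\alpha$. Integrate this count over $\alpha\in[\omega,c]$, and use the bound $K$ on $[0,\omega]$. ∎

### D.3 Proof of Proposition 10

Work on the event of Lemma 17. All residuals of $Q^\tau$ vanish, so its scores are at most $\beta$ during the first $K$ calls. This proves (a).

For (b), suppose that each of the first $K$ calls is for a dispute $(f^k,g^k)$ between survivors. If $u$ survives the first $k-1$ calls, the triangle inequality gives
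$$\sum_{i<k}\mathcal E(u,\pi^i,h)^2\le(\sqrt\beta+\sqrt\beta)^2=4\beta\qquad\text{for all }h.\tag{3}$$

By Lemma 9, the $2H$ numbers $|\mathcal E(f^k,\pi^k,h)|$ and $|\mathcal E(g^k,\pi^k,h)|$ sum to at least $\epsilon$. This remains true after each of them is truncated at $\epsilon$.

Sum over $k$. By (3), Lemma 18 applies to each of the $2H$ sequences, with $\omega=\epsilon/(4H)$, $c=\epsilon$ and $b=4\beta$. Since $4\beta/\omega=\epsilon$, we obtain
$$K\epsilon\le2H(K\omega+2d\epsilon)=\frac{K\epsilon}{2}+4dH\epsilon.$$
Thus $K\le8dH$, contradicting $K=8dH+1$. ∎

## E Proof of Theorem 11

**Concentration of the probes.** Fix a probe and a hypothesis $g$ of its task, and condition on the past. The variable $X_g$ lies in $[0,H]$. Chernoff's inequalities give:

- if $\mathbb EX_g\le\epsilon$, then $\Pr(\hat X_g>2\epsilon)\le e^{-n_{\rm probe}\epsilon/(3H)}$;
- if $\mathbb EX_g\ge4\epsilon$, then $\Pr(\hat X_g\le2\epsilon)\le e^{-n_{\rm probe}\epsilon/(2H)}$.

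With probability at least $1-\delta$, neither error occurs for any hypothesis during the first $|\mathfrak T|+K$ probes. Work on the intersection of this event with that of Proposition 10.

**Number of episodes.** Each probe either finishes a task or triggers TEST. The first $K$ calls to TEST therefore arise within the first $|\mathfrak T|+K$ probes.

When $g$ triggers one of these calls, we have $\Delta(g,\pi_f)\ge\mathbb EX_g>\epsilon$. We also have $v_f\ge v_g$, by the choice of $f$. Thus $(f,g)$ is a dispute, and Proposition 10 shows that fewer than $K$ calls occur. The total number of episodes is at most $Kn_{\rm test}+(|\mathfrak T|+K)n_{\rm probe}$, which is the stated bound.

**Accuracy.** Suppose $\pi$ is stored for task $\tau$, and take $g=Q^\tau$. This hypothesis survives, so $\hat X_g\le2\epsilon$ and hence $\mathbb E_\pi X_g<4\epsilon$.

Let $\alpha_h=V_{g,h}(s_h)-g_h(s_h,\pi_h(s_h))\ge0$. By (2), $v^\tau-v^\pi_R=\mathbb E_\pi\sum_h\alpha_h$. Let $\kappa$ be the first step at which the running sum of the $\alpha_h$ reaches $H$. If there is no such step, then $\sum_h\alpha_h=X_g$.

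Otherwise, $X_g=H$ and $\sum_{h<\kappa}\alpha_h<H$. Since $\kappa$ is a stopping time for the sequence of states,
$$\mathbb E_\pi\Big[\sum_{h\ge\kappa}\alpha_h\ \Big|\ s_1,\dots,s_\kappa\Big]=V_{g,\kappa}(s_\kappa)-V^\pi_{R,\kappa}(s_\kappa)\le H.$$
Combining the two cases gives $v^\tau-v^\pi_R\le2\,\mathbb E_\pi X_g<8\epsilon$. ∎
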